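**Letter**

Claude

*Autonomous unpublished manuscript*

# Dimension-Free Distributed Convex Optimization on the Simplex: A Dichotomy for Hereditary Classes of Polyhedral Norms

Dear Editor,

This letter asks when a constrained convex problem can be solved over a time-varying unbalanced network in a number of rounds that does not grow with the dimension. The decision variable lies in a closed convex subset of the probability simplex. The private costs are 1-Lipschitz for $\|Ax\|_\infty$, where $A$ is a known matrix with entries in $[-1,1]$ and $N$ rows and columns in total. The agents have distinct labels, know the network size and connectivity period, and have unrestricted local computation.

We prove a dichotomy for every class of such matrices that is closed under taking submatrices. If the class avoids one explicit pattern, deep *alternating trees*, then on a given network every fixed accuracy is reached in a number of rounds independent of $N$, with messages of $O(\log N)$ bits. Otherwise there is an accuracy at which every algorithm with polylogarithmic messages needs $\Omega(\log N/\log\log N)$ rounds, even for two agents.

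Subgradient-push [2] handles time-varying unbalanced graphs. Dual averaging push [3] adds a common constraint through an argmin step, and Xu et al. [1] replace that step by a projection-based correction, with smart grids in view. In Euclidean geometry the optimal number of rounds is known and is dimension-free [4]–[6]. Scheduling costs, however, are naturally measured through line flows or stored energy, which give norms of the form $\|Ax\|_\infty$. For these, entropic mirror descent takes $O(\varepsilon^{-2}\log N)$ iterations [7]. Accelerated methods for related games improve the dependence on $\varepsilon$ but keep the logarithm [8], [9].

The closest classifications concern other questions. Srebro et al. [10] relate mirror descent to online learnability. Kane et al. [11] use VC-type dimensions to characterize two-party learning with logarithmic communication. Communication bounds for particular convex programs appear in [12]–[14]. We know of no earlier characterization of the norms that permit a constant number of rounds.

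The main contribution is that characterization (Theorem 1). Its lower bound assumes no oracle model and allows randomization. We also show that the norm of cumulative sums, which describes storage, is on the easy side: $O(\varepsilon^{-2})$ network-wide exchanges suffice for every horizon (Theorem 2). No deterministic method that reads boundedly many values and subgradients per round, at feasible points, has this property. Two-dimensional cumulative sums are on the hard side.

**Preliminaries:** We fix the network model, the notation and three standard facts.

**Graph theory:** The agents $\mathcal N=\{1,\dots,n\}$, $n\ge2$, communicate over digraphs $\mathcal G(r)$, $r=0,1,\dots$. In round $r$ each agent sends a string of $b$ bits to its out-neighbors.

**Assumption 1:** The union of any $H$ consecutive graphs is strongly connected. Each agent knows $n$, $H$ and its own label.

A record forwarded by all its holders therefore reaches everyone within $(n-1)H$ rounds. We call this *flooding*.

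**Notations:** $\Delta_p$ is the probability simplex in $\mathbb R^p$. A matrix $A\in[-1,1]^{m\times p}$ has entries $A(\rho,\kappa)$ and *size* $N=m+p$. We write $\|x\|_A=\|Ax\|_\infty$, which may be a seminorm. All martingales are defined on finite probability spaces.

Call $A$ *$(L,\eta)$-sparsifiable* if every $x\in\Delta_p$ is within $\eta$, in $\|\cdot\|_A$, of an average of $L$ standard unit vectors, and the same holds for $A^{\mathsf T}$. By Hoeffding's inequality, $L=O(\eta^{-2}\log N)$ always suffices.

The rows *$\gamma$-shatter* a set of columns if there are levels $\theta_\kappa$ such that, for each subset, some row is at least $\theta_\kappa+\gamma$ on the subset and at most $\theta_\kappa-\gamma$ on the rest of the set.

Below, $X$ is nonempty, compact and convex.

- **F1** (minimax theorem [15]). Let $F:X\times X\to\mathbb R$ be convex and continuous in its first argument and concave in its second. If $F(w,w)\le0$ for all $w$, then $F(x,\cdot)\le0$ for some $x\in X$.
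- **F2** (Fenchel duality [16, Theorem 31.1]). Let $\phi$ be finite and concave on $X$, and $\psi$ finite and convex on $Y$, where $Y=X$ or $Y=\mathbb R^p$. If $\phi\le\psi$ on $X$, then some affine $\lambda$ satisfies $\phi\le\lambda$ on $X$ and $\lambda\le\psi$ on $Y$.
- **F3** (uniform convergence [17]). For each $\eta>0$ there is $\gamma>0$ with the following property. If neither $A$ nor $A^{\mathsf T}$ has more than $k$ columns in a $\gamma$-shattered set, then $A$ is $(L,\eta)$-sparsifiable with $L$ depending only on $k$ and $\eta$.

**Main results:** We study

$$\min_{x\in X}\ g(x)=\frac1n\sum_{i=1}^n g_i(x).\tag{1}$$

**Assumption 2:** The set $X\subseteq\Delta_p$ is nonempty, closed and convex, and all agents know $X$ and $A$. Each $g_i:\mathbb R^p\to\mathbb R$ is convex, 1-Lipschitz for $\|\cdot\|_A$, and known to agent $i$ only. Local computation is unrestricted.

Barycentric coordinates and scaling put any polytope with any polyhedral norm in this form. An *$\varepsilon$-solution* is a point of $X$ with value at most $g^*+\varepsilon$, where $g^*$ is the optimal value.

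Let $\mathbb T_d=\{0,1\}^d$, ordered lexicographically. A pair of distinct words is *even* or *odd* according to the length of its longest common prefix.

**Definition 1:** An *alternating tree* of depth $d$ and gap $\delta>0$ in $A$ consists of rows $\rho_\sigma$ and columns $\kappa_\sigma$, $\sigma\in\mathbb T_d$, and a number $c$, such that

$$\frac{A(\rho_\sigma,\kappa_\tau)+A(\rho_\tau,\kappa_\sigma)}2\ \begin{cases}\le c,&\{\sigma,\tau\}\text{ even},\\ \ge c+\delta,&\{\sigma,\tau\}\text{ odd}.\end{cases}\tag{2}$$

A class of matrices is *tame* if, for every $\delta>0$, its alternating trees of gap $\delta$ have bounded depth. It is *hereditary* if it is closed under taking submatrices.

Our algorithm applies Burkholder's method [18], which was used for online learning in [19]. It alternates local and global steps as in Peaceman–Rachford splitting [20]. Put

$$\Gamma_k=\sup\ \mathbb E\Big\|\sum_{j=1}^k(-1)^j(x_j-x_{j-1})\Big\|_A,$$

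with the supremum over $\Delta_p$-valued martingales. Fix $K\ge1$ and $0<\eta\le1$. For $w\in X$ and $y\in\mathbb R^p$, define

$$U_{2K}(w,y)=\|y\|_A,\qquad U_k(w,y)=\sup_W\ \mathbb E\,U_{k+1}\big(W,\ y+(-1)^k(W-w)\big),\tag{3}$$

where $W$ ranges over finitely supported $X$-valued variables with mean $w$.

By induction, $U_k$ is finite, and it is convex and 1-Lipschitz in $y$. For $k<2K$, the map $w\mapsto U_k(w,y+(-1)^kw)$ is a concave envelope and hence concave. Taking $W=w$ gives $U_k\ge U_{k+1}$. Unrolling (3) gives $U_0(w,y)\le\|y\|_A+\Gamma_{2K}$.

All agents keep identical copies of vectors $y_i$ and affine functions $\ell_i$, $i\in\mathcal N$. Initially $y_i=-s(0)$ for a common $s(0)\in X$, and $\ell_i\equiv\Gamma_{2K}+2$. Phase $t=1,\dots,K$ has four steps, in which inequalities involving $w$ are required for all $w\in X$.

1) Agent $i$ finds $x_i\in X$ and an affine function $\lambda_i$, with $\lambda_i\le g_i$ on $\mathbb R^p$, such that
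$$U_{2t-1}(w,y_i+2x_i-w)\le\ell_i(w)+2\lambda_i(w)-2g_i(x_i).\tag{4a}$$

2) It floods a record $(x_i(t),a_i(t))$ satisfying
$$\|x_i(t)-x_i\|_A\le\eta,\qquad\|a_i(t)-\nabla\lambda_i\|_\infty\le\eta.\tag{4b}$$

3) Everyone sets $y_i'=y_i+2x_i(t)$ and takes the least affine function $\ell_i'$ of slope $\nabla\ell_i+2a_i(t)$ with
$$U_{2t-1}(w,y_i'-w)\le\ell_i'(w).\tag{4c}$$

4) If $t<K$, everyone selects, by a common rule, $s(t)\in X$ and affine functions $\ell_i''$ with
$$U_{2t}(w,y_i'-2s(t)+w)\le\ell_i''(w),\qquad\sum_i\ell_i''(w)\le\sum_i\ell_i'(w).\tag{4d}$$
Then $(y_i,\ell_i)$ is replaced by $(y_i'-2s(t),\ell_i'')$.

The common output $\hat x$ minimizes $\sum_i\|\bar x_i-x\|_A$ over $x\in X$, where $\bar x_i=K^{-1}\sum_tx_i(t)$.

**Lemma 1:** Let Assumptions 1 and 2 hold, and let $A$ be $(L,\eta/2)$-sparsifiable. Then (4) can be carried out in $K(n-1)H$ rounds with $b=O(n(L\log N+\log(2/\eta)))$, and

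$$g(\hat x)-g^*\le\frac{\Gamma_{2K}+2}{2K}+4\eta.\tag{5}$$

**Proof 1:** At the start of phase $t$ we have $U_{2t-2}(w,y_i+w)\le\ell_i(w)$, by the initialization or by (4d). Hence F1 applies to

$$F(x,w)=U_{2t-1}(w,y_i+2x-w)-\ell_i(w)+2g_i(x)-2g_i(w)$$

and gives $x_i$. Then F2, with $\psi=g_i$ and $Y=\mathbb R^p$, gives $\lambda_i$.

Since $\lambda_i\le g_i$ everywhere, its slope lies in the convex hull of the rows of $A$ and their negatives. It therefore equals $\theta A^{\mathsf T}u-(1-\theta)A^{\mathsf T}u'$ with $u,u'\in\Delta_m$ and $\theta\in[0,1]$. Sparsify $x_i,u,u'$ and round $\theta$ to accuracy $\eta/4$. This gives (4b) with $3L$ indices and one rounded number. A message carries at most $n$ such records.

For (4d), apply F1 to $\sum_i[U_{2t}(w,y_i'-2s+w)-\ell_i'(w)]$, which is nonpositive at $s=w$ by (4c). This gives $s(t)$. Write $\phi_i(w)=U_{2t}(w,y_i'-2s(t)+w)$. By F2, some affine $\ell_1''$ lies between $\phi_1$ and $\sum_i\ell_i'-\sum_{i>1}\phi_i$ on $X$. Replace $\phi_1$ by $\ell_1''$ and repeat for the other agents.

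By (4a) and (4b), the affine function

$$\ell_i(w)+2\lambda_i(w)+2\langle a_i(t)-\nabla\lambda_i,w\rangle-2g_i(x_i)+4\eta$$

is a candidate in (4c). Consequently, on $X$,

$$\ell_i'(w)\le\ell_i(w)+2g_i(w)-2g_i(x_i(t))+8\eta.$$

Take an optimal $w$ and sum over agents and phases, using (4d). In the last phase, $\ell_i'(w)\ge\|y_i'-w\|_A=2K\|\bar x_i-v\|_A$, where

$$v=\frac{s(0)+2\sum_{t=1}^{K-1}s(t)+w}{2K}\in X.$$

By convexity,

$$\frac1n\sum_i\big(g_i(\bar x_i)+\|\bar x_i-v\|_A\big)\le g^*+\frac{\Gamma_{2K}+2}{2K}+4\eta.$$

The left side is at least $g(\hat x)$, by the choice of $\hat x$ and the Lipschitz condition. ■

The central task is to decide when $\Gamma_k=o(k)$ uniformly over a class. We first pass to a bilinear form, in the spirit of [21]. For $z=(u,x)\in\Delta_m\times\Delta_p$, put $Q(z)=u^{\mathsf T}Ax$ and

$$\Lambda_k=\sup\sum_{j=1}^k\big|\mathbb EQ(z_j)-\mathbb EQ(z_{j-1})\big|,$$

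with the supremum over martingales in $\Delta_m\times\Delta_p$.

**Lemma 2:** $\Gamma_k\le1+2\Lambda_k$.

**Proof 2:** Let $\xi=A\sum_j(-1)^j(x_j-x_{j-1})$. Orthogonality of martingale differences gives $\mathbb E\xi_1^2\le1$. Also,

$$\|\xi\|_\infty\le|\xi_1|+\max_\rho\xi_\rho-\min_\rho\xi_\rho.$$

For a random row $R$, let $u_j$ be its conditional distribution at time $j$. Then $\mathbb E(Ax_j)_R=\mathbb EQ(u_j,x_j)$, so $|\mathbb E\xi_R|\le\Lambda_k$. Apply this to the maximizing and minimizing rows. ■

We also need a Ramsey statement of the kind studied in [22], with parities preserved. A *pattern* is a finite ordered set with pairs marked even or odd, built from single points by the operations $P\oplus_eP'$. Here $P$ is placed before $P'$, and all cross pairs receive parity $e\in\{0,1\}$. A *copy* preserves order and parities.

Words of a fixed length over any finite ordered alphabet form a pattern. Every pattern has a copy in some $\mathbb T_d$, since $\mathbb T_{d+2}$ contains $\mathbb T_d\oplus_e\mathbb T_d$ for both values of $e$.

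**Lemma 3:** For every pattern $P$ and integer $C\ge1$ there is $d$ with the following property. Every $C$-coloring of the pairs of $\mathbb T_d$ has a copy of $P$ in which the color of a pair depends only on its parity.

**Proof 3:** For any pattern $R$, let $R^1=R$, and obtain $R^C$ by replacing each point of $R$ with a block $R^{C-1}$. Every $C$-coloring of the *points* of $R^C$ has a monochromatic copy of $R$. Indeed, either each block contains the last color, or induction applies to a block that omits it.

Now color the pairs of $R_1\oplus_eR_2$, where $R_1=R^C$ and $R_2=R^{C^{|R_1|}}$. Color each point of $R_2$ by its vector of colors toward $R_1$, and take a monochromatic copy of $R$. Then color each point of $R_1$ by its color toward that copy, and do the same. We obtain a copy of $R\oplus_eR$ whose cross pairs have one color.

Iterating inside both halves, a sufficiently large pattern yields a copy of any prescribed $\mathbb T_D$ in which the color of a pair depends only on its longest common prefix.

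It suffices to treat $P=\mathbb T_h$ with $h\ge2$. Put $h_j=2h^j$ and $D=h_{2C}$. Label each proper prefix by its color and the parity of its length. Let $S(\nu,j)$ be the set of labels of the words $\nu\mu$ with $|\mu|<h_j$. It has between $2$ and $2C$ elements.

Start with the empty word and $j=2C$. Whenever some $\mu$ with $|\mu|\le h_j-h_{j-1}$ satisfies $S(\nu\mu,j-1)\subsetneq S(\nu,j)$, move to $(\nu\mu,j-1)$. This stops with $j\ge2$. Then every such $\nu\mu$ has all labels of $S(\nu,j)$ within $h_{j-1}$ levels.

Fix an even label and an odd label in $S(\nu,j)$. Find the even label at or below $\nu$, then the odd label at or below each of its two children, and continue alternately for $h$ levels. Each search starts at relative depth at most $(h-1)h_{j-1}=h_j-h_{j-1}$, so it succeeds. One leaf at or below each final child gives the required copy. ■

**Lemma 4:** Let $\mathcal A$ be tame. For every $\eta>0$ there is $L$ such that all $A\in\mathcal A$ are $(L,\eta)$-sparsifiable. Moreover, $\sup_{A\in\mathcal A}\Lambda_k=o(k)$.

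**Proof 4:** A sufficiently large $\gamma$-shattered set contains $2^d$ columns whose levels lie in one interval $[c,c+\gamma]$. Index them by $\mathbb T_d$, and let $\rho_\sigma$ be a row for the subset $\{\tau:\{\sigma,\tau\}\text{ odd}\}$. This is an alternating tree of gap $\gamma$. Since (2) is invariant under transposition, F3 gives the first assertion.

Suppose the second assertion fails. Then there is $\delta>0$, with $2/\delta$ an integer, such that for infinitely many $k$ some matrix in $\mathcal A$ and some martingale satisfy

$$\sum_{j=1}^k\mathbb E|Q(z_j)-Q(z_{j-1})|\ge4\delta k.$$

We construct arbitrarily deep alternating trees of gap $\delta/8$.

*Step 1: oscillation with probability near one.* Divide $[-1,1]$ into intervals of length $\delta$. A jump of length $J$ passes over at least $J/\delta-2$ of them. Hence one interval $[c,c+\delta]$ is passed over at least $\delta k$ times in expectation. We may fix the same $c$ for infinitely many $k$. The count is at most $k$, so it is at least $\delta k/2$ with probability at least $\delta/2$.

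Let $\pi_l$ be the supremum, over $\mathcal A$ and all martingales, of the probability that $Q(z_j)$ makes at least $l$ upcrossings of this interval. Any $2l+1$ passes force $l$ upcrossings, so $\pi_l\ge\delta/2$ for all $l$. Conditioning at the end of the $l$th upcrossing gives $\pi_{l+l'}\le\pi_l\pi_{l'}$. Together these force $\pi_l=1$ for all $l$.

Sample a martingale at its alternating hitting times, capped at its final time. For any $k$ and $\beta>0$, optional sampling gives a martingale $z_0,\dots,z_k$ that, with probability at least $1-\beta$, satisfies

$$Q(z_j)\le c\ \text{ for all even }j,\qquad Q(z_j)\ge c+\delta\ \text{ for all odd }j.\tag{6}$$

*Step 2: a tree of mixtures.* Put $B(z,z')=(u^{\mathsf T}Ax'+u'^{\mathsf T}Ax)/2$. Take two copies of the martingale that share their history through time $i$ and are conditionally independent afterward. Then $B(z_j,z_j')$, $j\ge i$, is a martingale in $[-1,1]$ starting at $Q(z_i)$. Its second moment $E(i,j)$ is nondecreasing in $j$.

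Fix $d$ and a large integer $J$. Put $k_d=1$ and $k_l=Jk_{l+1}+1$, and take $k=k_0$ in Step 1. We choose nested time intervals $I_l$ of length $k_l$, starting from $I_0=[0,k]$. Let $j_l$ be whichever of the first two points of $I_l$ has the parity of $l$. For $l<d$, split the last $Jk_{l+1}$ steps of $I_l$ into $J$ equal intervals. Let $I_{l+1}$ be one on which $E(j_l,\cdot)$ increases by at most $1/J$. Thus

$$E(j_l,j_d)-E(j_l,j_{l+1})\le1/J,\qquad l<d.\tag{7}$$

Run the martingale, splitting each current copy into two conditionally independent copies at times $j_0,\dots,j_{d-1}$. For a word $\nu$ of length $l\le d$, let $z_\nu$ be the value of its copy at time $j_l$.

For $l<d$, call $\nu$ *successful* if $z_\nu$ violates its inequality in (6), or if

$$B(z_{\nu0},z_{\nu1})\le c+\delta/4\ \ (l\text{ even}),\qquad B(z_{\nu0},z_{\nu1})\ge c+3\delta/4\ \ (l\text{ odd}).$$

Given the past, this value of $B$ has mean $Q(z_\nu)$. Markov's inequality for $1\pm B$ bounds the conditional probability of success below by $\delta/8$. Words of equal length are conditionally independent. Hence all words succeed with probability at least $(\delta/8)^{2^d}$.

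Some copy violates (6) with probability at most $2^d\beta$. If leaves $\sigma,\tau$ have longest common prefix $\nu$, then (7) and Chebyshev's inequality give

$$\mathbb P\big(|B(z_\sigma,z_\tau)-B(z_{\nu0},z_{\nu1})|>\delta/8\big)\le\frac{64}{J\delta^2}.$$

Choose $J$ large and $\beta$ small in terms of $d$ and $\delta$. By a union bound, some outcome has

$$B(z_\sigma,z_\tau)\le c+\tfrac38\delta\ \text{ on even pairs},\qquad B(z_\sigma,z_\tau)\ge c+\tfrac58\delta\ \text{ on odd pairs}.$$

*Step 3: a tree of entries.* Put $\eta=\delta/48$. Sparsify each $z_\sigma$ using rows $\rho_{\sigma a}$ and columns $\kappa_{\sigma a'}$, $1\le a,a'\le L$, where $L$ does not depend on $d$. Then $B(z_\sigma,z_\tau)$ is within $2\eta$ of the average of the $L^2$ numbers

$$\tfrac12\big(A(\rho_{\sigma a},\kappa_{\tau a'})+A(\rho_{\tau a},\kappa_{\sigma a'})\big).$$

Color each pair by these numbers, rounded down to multiples of $\eta$. As $d$ is arbitrary, Lemma 3 gives a copy of any $\mathbb T_h$, $h\ge2$, with one even color and one odd color.

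The average of the odd color exceeds that of the even color by at least $\delta/4-5\eta$. The same is therefore true of some coordinate $(a,a')$. That coordinate gives (2) with gap $\delta/4-6\eta=\delta/8$, contradicting tameness. ■

We can now state the dichotomy.

**Theorem 1:** Let $\mathcal A$ be a hereditary class of matrices with entries in $[-1,1]$, and consider (1) under Assumptions 1 and 2.

**(a)** Suppose $\mathcal A$ is tame. For every $\varepsilon>0$ there are $K$ and $C$, depending only on $\mathcal A$ and $\varepsilon$, such that for all $A\in\mathcal A$ the agents deterministically find a common $\varepsilon$-solution in $K(n-1)H$ rounds, with $b\le Cn\log N$.

**(b)** Suppose $\mathcal A$ is not tame. Take two agents with a permanent two-way link and $X=\Delta_p$. There are $\varepsilon,c_0>0$ such that the following holds for all $T\ge1$ and $N\ge2$. Assume every $A\in\mathcal A$ of size at most $N$ admits a $T$-round algorithm with $b$-bit messages, possibly using shared randomness, in which agent 1 outputs an $\varepsilon$-solution with probability at least $2/3$ on every input. Then

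$$b+\log^2N\ge c_0\,T^{-2}N^{1/(2T+2)}.\tag{8}$$

In particular, $b=(\log N)^{O(1)}$ forces $T=\Omega(\log N/\log\log N)$.

**Proof 5:** Part (a) follows from Lemmas 1, 2 and 4. For (b), let $\mathcal A$ contain arbitrarily deep alternating trees of gap $\delta$. Put

$$\varepsilon=\delta/32,\qquad\eta=\delta/6,\qquad D=2T+1,\qquad M=\lfloor(N/4)^{1/(D+1)}\rfloor.$$

If $M<2$, then (8) holds for small $c_0$. So assume $M\ge2$.

*Step 1: removing the orientation.* Let $P$ be the pattern $\{1,\dots,M\}^{D+1}$. In a deep alternating tree, color each pair $\sigma<\tau$ by $(A(\rho_\sigma,\kappa_\tau),A(\rho_\tau,\kappa_\sigma))$, rounded down to multiples of $\eta$.

Lemma 3 gives a copy of $P\oplus_0P$ in which pairs of parity $e$ have color $(\alpha_e,\beta_e)$. By (2),

$$\alpha_1+\beta_1\ge\alpha_0+\beta_0+2\delta-2\eta.$$

Keep only the rows and columns of this copy. The resulting matrix is in $\mathcal A$ and has size at most $4M^{D+1}\le N$.

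For $\sigma$ in the first half, let $\sigma'$ be the word of the second half obtained by replacing each letter $j$ with $M+1-j$. This reverses order and preserves parity. Let $a_\sigma$ be the average of rows $\rho_\sigma$ and $\rho_{\sigma'}$. Let $x_\sigma$ be the average of the unit vectors at $\kappa_\sigma$ and $\kappa_{\sigma'}$.

For a pair of parity $e$, the number $\langle a_\tau,x_\sigma\rangle$ exceeds $(\alpha_e+\beta_e+\alpha_0+\beta_0)/4$ by an amount in $[0,\eta]$. With $\theta=(\alpha_0+\beta_0)/2+\eta$, we get

$$\langle a_\tau,x_\sigma\rangle\le\theta\ \text{ on even pairs},\qquad\langle a_\tau,x_\sigma\rangle\ge\theta+\delta/4\ \text{ on odd pairs}.\tag{9}$$

*Step 2: encoding pointer jumping.* Give each word of length $l<D$ a pointer to one of its $M$ children. Agent 2 holds it if $l$ is even, and agent 1 otherwise. Agent 1 also holds a bit $\chi(\nu)$ for every word $\nu$ of length $D$.

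Let $R_i$ be the set of words of length $D$ that obey the pointers of agent $i$. Pairs in $R_1$ are even, pairs in $R_2$ are odd, and $R_1\cap R_2$ is a single word $\omega$. Define the admissible costs

$$g_1(x)=\max\big(\{\theta\}\cup\{\langle a_{\nu1},x\rangle:\nu\in R_1,\ \chi(\nu)=1\}\big),\qquad g_2(x)=-\min_{\nu\in R_2}\langle a_{\nu1},x\rangle.$$

If $\chi(\omega)=1$, then $g\ge0$ everywhere. If $\chi(\omega)=0$, then (9) gives $g(x_{\omega2})\le-\delta/8=-4\varepsilon$. Here the pair $\{\omega1,\omega2\}$ is odd because $D$ is odd.

Simulate the algorithm by $2T$ alternating messages, starting with agent 1. In one further message, agent 1 sends a sparsification $\tilde x$ of its output and the value $g_1(\tilde x)$, both to accuracy $\varepsilon$. Agent 2 compares its estimate of $g(\tilde x)$ with $-\varepsilon$. It thus finds $\chi(\omega)$ with error at most $1/3$, using $D$ messages of $b'=b+O_\delta(\log^2N)$ bits.

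*Step 3: round elimination.* This argument is standard [23], [24]. Make all pointers and bits independent and uniform, and fix the algorithm's coins without increasing its average error.

The first speaker does not hold the root pointer $I$. Its input consists of independent parts $Z_1,\dots,Z_M$, one for each subtree. The mutual informations between its message and these parts sum to at most $b'$ bits. By Pinsker's inequality, the joint law of $I$, $Z_I$ and the message is within $\sqrt{b'/M}$ in total variation of the product of the marginals.

To solve an instance of depth one less, draw $I$ and the first message publicly and independently, and plant the instance in subtree $I$. The first speaker samples its remaining input conditionally on $Z_I$ and the message, or arbitrarily if these are incompatible. The other agent samples its remaining input uniformly. They continue from the second message.

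The error grows by at most $\sqrt{b'/M}$, and the new first speaker again does not hold the root. After $D$ repetitions, agent 2 must guess an unseen uniform bit. Hence $1/2\le1/3+D\sqrt{b'/M}$. This gives $b'\ge M/(36D^2)$ and (8). ■

**Remark 1:** For every $A$, the Azuma–Hoeffding bound gives $\Gamma_k\le2\sqrt{2k\ln(2m)}$. At fixed accuracy, Lemma 1 then recovers the classical $O(\log N)$ rounds, with messages of $O(\log^2N)$ bits for two agents. So the round bound in (b) is tight up to a factor $\log\log N$.

Now let $\Sigma_p$ be the matrix of cumulative sums, $(\Sigma_px)_t=x_1+\dots+x_t$. Wenzel [25] asked how martingale transforms grow under this operator. Lorist and van Neerven [26] recently constructed spaces of dimension $2^k$ with martingale transform constants of order $\sqrt k$. Here we need a bound for arbitrary filtrations that is independent of the dimension.

**Theorem 2:** Let $A=\Sigma_p$, $p\ge2$, under Assumptions 1 and 2.

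**(a)** For $0<\varepsilon\le1$, the agents find a common $\varepsilon$-solution in $\lceil64/\varepsilon^2\rceil(n-1)H$ rounds, with $b=O(n\varepsilon^{-1}\log p)$.

**(b)** Let $X=\Delta_p$ and $p\ge(2J+4)^{J+1}$. Consider a deterministic algorithm that accesses the costs only through $J$ evaluations, in total, of a value and a subgradient at points of $X$. For some costs and some valid subgradients, the feasible output of agent 1 is not a $1/4$-solution, even with unlimited communication.

**Proof 6:** For (a), place column $s$ at the point $s$ of the real line and row $t$ at $t+1/2$. Given a martingale $(u_j,x_j)$, $0\le j\le k$, put

$$\mu_j=\frac{u_j+x_j}2,\qquad v_j(\zeta)=\int\operatorname{sgn}(\zeta-\zeta')\,\mu_j(d\zeta').$$

Each $v_j$ is nondecreasing with values in $[-1,1]$. Antisymmetry of the sign gives $\int v_j\,d(u_j-x_j)=2Q(z_j)-1$.

Let $Y$ be an independent fair sign. Draw $Z$ from $u_k$ if $Y=1$ and from $x_k$ otherwise, and set $V_j=v_j(Z)$. Given the history at time $j$, the law of $Z$ is $\mu_j$. Moreover,

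$$\mathbb E[YV_j]=\mathbb EQ(z_j)-\tfrac12.\tag{10}$$

For $i\le j$, symmetrization and the monotonicity of $v_i$ give

$$\begin{aligned}G(i,j):=\mathbb E[V_iV_j]&=\frac12\,\mathbb E\iint|v_i(\zeta)-v_i(\zeta')|\,\mu_j(d\zeta)\mu_j(d\zeta')\\&=\mathbb E\int_{-1}^1\mu_j\{v_i\le\theta\}\big(1-\mu_j\{v_i\le\theta\}\big)\,d\theta.\end{aligned}$$

For fixed $i$ and $\theta$, the quantity $\mu_j\{v_i\le\theta\}$ is a martingale in $j\ge i$. By Jensen's inequality, $G(i,j)\in[0,1/2]$ is nonincreasing in $j$.

Write $d_j=V_j-V_{j-1}$. Then $\mathbb Ed_j^2\le1$. For $i<j$,

$$\mathbb E[d_id_j]=\big(G(i,j)-G(i,j-1)\big)-\big(G(i-1,j)-G(i-1,j-1)\big),$$

so $\sum_{j>i}|\mathbb E[d_id_j]|\le1$. Hence $\mathbb E(\sum_j\pm d_j)^2\le3k$ for every fixed choice of signs. By (10), $\Lambda_k\le\sqrt{3k}$.

Lemmas 1 and 2 now bound the error by $4/\sqrt K+4\eta$. Rounding cumulative sums down to multiples of $1/L$ shows that $\Sigma_p$ is $(L,1/L)$-sparsifiable. Take $K=\lceil64/\varepsilon^2\rceil$, $\eta=\varepsilon/8$ and $L=\lceil2/\eta\rceil$.

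For (b), put $M=2J+4$ and write $x(I)=\sum_{s\in I}x_s$. Treat the output as query $J+1$. Start from an interval $I_0$ of $M^{J+1}$ indices. At query $x^t$, split $I_{t-1}$ into $M$ equal intervals and choose one, $I_t$, with $x^t(I_t)\le1/M$. Give every agent the cost

$$g(x)=\frac12\max_{1\le t\le J+1}\big(-x(I_t)-t/M\big).$$

It is 1-Lipschitz because $|x(I)|\le2\|x\|_{\Sigma_p}$ for every interval $I$.

At $x^t$, no later piece exceeds piece $t$. A maximal piece among the first $t$ therefore supplies a valid answer. The output has value at least $-(J+2)/(2M)=-1/4$, whereas the unit vector in $I_{J+1}$ has value below $-1/2$. ■

**Remark 2:** The methods of [1] and [3] read one subgradient per agent and round, at a feasible point. By Theorem 2(b), no choice of step-sizes gives them a round bound independent of $p$ in this geometry. Step (4a) escapes this limit because it solves a subproblem containing the local cost itself.

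**Smart grid examples:** These examples are analytic, and no numerical experiment is reported.

*Storage.* Let $x_s$ be the share of an energy budget charged in slot $s$, and let $X$ encode common convex operating limits. If the costs are Lipschitz in the largest deviation of the state of charge, Theorem 2(a) gives a round bound independent of the number of slots.

*A radial feeder.* Let $x_s$ be the share of load placed at bus $s$. Lossless line flows are sums over subtrees, which are intervals in depth-first order. A cost that is 1-Lipschitz in the largest flow deviation is therefore 2-Lipschitz for $\|\cdot\|_{\Sigma_p}$. The round bound is independent of the number of buses.

*Space and time together.* Let the columns be the cells of a grid of buses along a line and time slots. Let the rows be two-dimensional cumulative sums, which measure the energy carried by a line section up to a given time.

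Order $\mathbb T_d$ lexicographically, and again after flipping the first, third, fifth, … bits. Take both $\rho_\sigma$ and $\kappa_\sigma$ to be the cell given by the two ranks of $\sigma$. The orders agree exactly on odd pairs, so (2) holds with $c=0$ and $\delta=1/2$. Theorem 1(b) therefore applies to the class of submatrices. A submatrix of size $N$ fits in an $N\times N$ grid, so the round lower bound also holds for full grids, with $X$ a face of the simplex.

The rows in the first example are thresholds, which are not online learnable uniformly in $p$ [27]. Those in the last are quadrants, which have VC dimension two. The boundary in Theorem 1 thus differs from the boundaries of both online and statistical learning.

**Conclusion:** For hereditary classes of polyhedral norms on the simplex, tameness is necessary and sufficient for solving (1) to every fixed accuracy in a dimension-free number of rounds with polylogarithmic messages. The result concerns communication only, and we do not claim that (4) is computationally efficient. We give no explicit bound on $K$ for a general tame class, and we do not know whether the exponent in Theorem 2(a) is optimal.
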